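\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\def\1{{\bf 1}}

\begin{document}

\title{Tight R\'enyi entropy inequalities and accessible information of quantum pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holevo and Utkin reduced the accessible information of $m$ equiprobable
equiangular pure states (a quantum pyramid) to tight lower bounds for the
Shannon entropy. We obtain such bounds for the R\'enyi entropy of every order
$\alpha>0$ and every $m\ge3$, and with them the accessible information of
order $\alpha$ of acute, obtuse and flat pyramids. For $\alpha\ge2/3$ the
bounds are explicit, contain the Shannon inequalities as a limit, and show
that a measurement of the Englert--\v{R}eh\'a\v{c}ek type is optimal. For
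$m=3$ the value $2/3$ is sharp. For $1/2<\alpha<2/3$ the bound is given by the
convex envelope of two curves, and for $\alpha\le1/2$ by a broken line. For
$m\ge7$ we also express the Shannon accessible information of a pyramid mixed
with any permutation invariant state through the concave envelope of one
explicit function.
\end{abstract}

\section{Introduction}

The accessible information of an ensemble of quantum states measures how much
one observation can reveal about the label of the state. To find it one has to
maximize a convex function, and few ensembles admit an exact answer. One of
them is the \textit{quantum pyramid} of $m$ equiprobable pure states with a
common real inner product. Its optimal observables were conjectured by Englert
and \v{R}eh\'a\v{c}ek \cite{eng}. Using the criterion of \cite{hol}, Holevo and
Utkin \cite{hu} turned the conjecture into tight lower bounds for the Shannon
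entropy of $(|z_1|^2,\dots,|z_m|^2)$ in terms of $|z_1+\dots+z_m|^2$ (theorems
2 and 3 of \cite{hu}), and settled the \textit{acute} case. The \textit{obtuse}
case was completed by Arulandu \cite{aru}. The \textit{flat} case, where
$\sum z_j=0$, was established for all R\'enyi entropies by Zhang \cite{zha} and
in \cite{aru}, as conjectured in \cite{hu2}. The obtuse case for $m=3$, and a
bifurcation after $m=6$, had been studied by Hellmund \cite{hel} in the language
of convex roofs. Thus the known results cover all pyramids for one entropy, and
the flat pyramid for all R\'enyi entropies.

The present paper treats all pyramids and all orders $\alpha>0$ together. In
section \ref{crit} we adapt the optimality criterion to the information of
order $\alpha$. The main result, theorem \ref{th1} in subsection \ref{main},
gives the complete family of tight inequalities for $\alpha\ge2/3$. Theorems 2
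and 3 of \cite{hu} are its limit as $\alpha\to1$. The flat inequalities of
\cite{zha,aru} for these orders are its restriction to $\sum z_j=0$.

In subsection \ref{low} we consider $\alpha<2/3$, where observables outside the
family of \cite{eng} appear. For $m=3$ they are needed at every order in
$(1/2,2/3)$, so the range of theorem \ref{th1} cannot be enlarged. For obtuse
pyramids and these orders our answer is exact, but it is the convex envelope of
two curves and not a closed formula. For $\alpha\le1/2$ it is explicit again.

In subsection \ref{noise} we return to the Shannon information. For $m\ge7$ we
extend the Shannon inequality to a class of entropies wide enough to handle
pyramids of \textit{mixed} states, in particular depolarized ones. Noisy
pyramids with $m\le6$ are left open.

The theorems are proved in section \ref{proofs}, without computer assistance.
As in \cite{hu,zha,aru}, the difficulty lies in extremal vectors with three
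different coordinates. We exclude them by means of a Poisson integral for the
sum of the roots of a trinomial equation (lemma \ref{roots}). The same lemma
accounts for the threshold $2/3$.

\section{Information of order $\alpha$: a criterion for pyramids}
\label{crit}

Throughout, $m\ge3$, $n=m-1$, and $\log$ is the binary logarithm. Unless stated
otherwise, $0<\alpha<\infty$ and $\alpha\ne1$. We put
\[
\epsilon=\operatorname{sgn}(\alpha-1),\qquad \gamma=\frac1\alpha-1,\qquad
r=2\alpha-1,\qquad h(u)=|u|^r\operatorname{sgn}u .
\]
For $z\in\mathbb C^m$ let $\|z\|$ be the Euclidean norm, and
\[
S(z)=\sum_jz_j,\qquad s(z)=|S(z)|^2,\qquad
G(z)=\Bigl(\sum_j|z_j|^{2\alpha}\Bigr)^{1/\alpha}.
\]
If $\|z\|=1$, the distribution $(|z_j|^2)$ has R\'enyi entropy
$H_\alpha(z)=\gamma^{-1}\log G(z)$. Lower bounds for $H_\alpha$ are therefore
upper bounds for $\epsilon G$. We write $H_1$ for the Shannon entropy. Two
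kinds of unit vectors will be used constantly:
\[
v(t)=\frac{(1,t,\dots,t)}{\sqrt{1+nt^2}}\quad\Bigl(-\frac1n\le t\le1\Bigr),
\qquad d=\frac{(1,-1,0,\dots,0)}{\sqrt2}.
\]
We have $s(d)=0$, $G(d)=2^\gamma$, and
\[
s_t:=s(v(t))=\frac{(1+nt)^2}{1+nt^2},\qquad
G_t:=G(v(t))=\frac{(1+n|t|^{2\alpha})^{1/\alpha}}{1+nt^2}.
\]
The quantity $s_t$ increases from $0$ to $m$, and $s_0=1$.

Fix $t_0\in[-1/n,1)$. The pyramid $\mathcal E$ consists of the equiprobable
states $\rho_j=|\psi_j\rangle\langle\psi_j|$, where $\psi_j$ is $v(t_0)$ with
the first and $j$-th coordinates interchanged. It is acute for $t_0>0$, obtuse
for $-1/n<t_0<0$, and flat for $t_0=-1/n$. Put $\bar s=s_{t_0}$. Then
$\xi=\langle\psi_j|\psi_k\rangle=(\bar s-1)/n$ for $j\ne k$. The matrix with
columns $\psi_j$ is positive semidefinite, so it equals
$\sqrt m\,\bar\rho^{1/2}$, where $\bar\rho=m^{-1}\sum_j\rho_j$.

For an observable $\mathcal M=\{M_k\}$, Sibson's information of order $\alpha$
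\cite{sib} is
\[
I_\alpha(\mathcal E,\mathcal M)=\frac{\alpha}{\alpha-1}\log\sum_k
\Bigl(\frac1m\sum_j(\mathrm{Tr}\,\rho_jM_k)^\alpha\Bigr)^{1/\alpha}.
\]
It tends to the Shannon information as $\alpha\to1$, and $\gamma I_\alpha$ is
Gallager's function $E_0(\gamma)$ \cite{gal} for the uniform input. Let
$A_\alpha(\mathcal E)=\sup_{\mathcal M}I_\alpha(\mathcal E,\mathcal M)$.

A \textit{mixture with mean $s$} is a finite family of unit vectors $z^k$ with
weights $\pi_k>0$ such that $\sum\pi_k=1$ and $\sum\pi_ks(z^k)=s$. Define
$\Gamma$ on $[0,m]$ by
\begin{equation}\label{gam}
\epsilon\Gamma(s)=\max\sum_k\pi_k\,\epsilon G(z^k),
\end{equation}
where the maximum is over mixtures with mean $s$. It exists because the convex
hull of a compact planar set is compact. Thus
$\epsilon G(z)\le\epsilon\Gamma(s(z))$ is the best bound for $\epsilon G$ by a
concave function of $s$.

The next statement is the criterion of \cite{hol,hu} in the form we need. The
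averaging in its proof is familiar from \cite{tv}.

\begin{prop}\label{pr}
For every pyramid,
$A_\alpha(\mathcal E)=\log m-\gamma^{-1}\log\Gamma(\bar s)$.
\end{prop}

\begin{proof}
By Minkowski's inequality and its reverse, $\epsilon(\sum_jp_j^\alpha)^{1/\alpha}$
is subadditive in $p\in\mathbb R_+^m$. Hence we may take
$M_k=|y^k\rangle\langle y^k|$. For $x^k=\bar\rho^{1/2}y^k$ we have
$\mathrm{Tr}\,\rho_jM_k=m|x^k_j|^2$, so
\[
I_\alpha=\log m-\gamma^{-1}\log\sum_kG(x^k),\qquad
\sum_k|x^k\rangle\langle x^k|=\bar\rho .
\]
The nonzero $x^k$, normalized and given the weights $\|x^k\|^2$, form a mixture
with mean $\bar s$. This gives the upper bound.

Conversely, for a unit vector $z$ the average of $|gz\rangle\langle gz|$ over
all permutations $g$ of the coordinates has diagonal entries $1/m$ and
off-diagonal entries $(s(z)-1)/(mn)$. So for any mixture with mean $\bar s$ the
operators
\begin{equation}\label{obs}
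\frac{\pi_k}{m!}\,\bar\rho^{-1/2}|gz^k\rangle\langle gz^k|\bar\rho^{-1/2}
\end{equation}
form an observable, and its information is
$\log m-\gamma^{-1}\log\sum\pi_kG(z^k)$. In the flat case all $z^k$ lie in the
support of $\bar\rho$; we invert $\bar\rho$ there and add the projection onto
its kernel.
\end{proof}

We say that (\ref{obs}) is \textit{generated} by the vectors $z^k$. It is
optimal exactly when the mixture attains (\ref{gam}). The vector $v(t_0)$ alone
generates the square-root measurement. The observables proposed in \cite{eng}
are generated by $d$ and vectors $v(t)$.

\section{Tight inequalities}

\subsection{The lower bound for the R\'enyi entropy: statement and comments}
\label{main}

Let $\alpha>1/2$. The tangent to the curve $(s_t,G_t)$ at $t\in(-1/n,1)$ turns
out to be the line $s\mapsto\lambda(t)+\mu(t)s$, where
\begin{equation}\label{lm}
\begin{split}
\lambda(t)&=(1+n|t|^{2\alpha})^\gamma\,\frac{1-h(t)}{1-t},\\
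\mu(t)&=(1+n|t|^{2\alpha})^\gamma\,\frac{h(t)-t}{(1+nt)(1-t)}.
\end{split}
\end{equation}
We define two critical values. The first is $t_+=n^{-1/\alpha}$. The second is
$t_-=-1/n$ if
\begin{equation}\label{reg}
H_\alpha(v(-1/n))\le\log2 .
\end{equation}
If (\ref{reg}) fails, $t_-$ is the root of $\lambda(t)=2^\gamma$ in $(-1/n,0)$.
This root exists and is unique, since $\lambda(-1/n)=G_{-1/n}$, $\lambda(0)=1$,
and $\lambda$ is strictly monotone in between (lemma \ref{curve}).

\begin{Th}\label{th1}
Let $m\ge3$, $\alpha\ge2/3$, $\alpha\ne1$ and $t\in(-1/n,1)$. The inequality
\begin{equation}\label{basic}
\epsilon\Bigl(\sum_{j=1}^m|z_j|^{2\alpha}\Bigr)^{1/\alpha}\le
\epsilon\Bigl(\lambda(t)+\mu(t)\Bigl|\sum_{j=1}^mz_j\Bigr|^2\Bigr)
\end{equation}
holds for all unit vectors $z\in\mathbb C^m$ if and only if $t_-\le t\le t_+$.
It is an equality for $z=v(t)$, for $z=v(1)$ if $t=t_+$, and for $z=d$ if
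$t=t_-$. Consequently
\begin{equation}\label{env}
\Gamma(s_t)=\begin{cases}
2^\gamma+\mu(t_-)s_t,&-1/n\le t<t_-,\\
G_t,&t_-\le t\le t_+,\\
m^\gamma-\mu(t_+)(m-s_t),&t_+<t\le1.
\end{cases}
\end{equation}
For $t\ge0$ these statements hold for every $\alpha>1/2$, $\alpha\ne1$.
\end{Th}

\begin{Cor}\label{cor1}
Let $\alpha\ne1$, and let either $\alpha\ge2/3$, or $\alpha>1/2$ and $t_0\ge0$.
Then
\[
A_\alpha(\mathcal E)=\begin{cases}
\log m-\gamma^{-1}\log\bigl[2^\gamma+\mu(t_-)\bar s\bigr],&t_0<t_-,\\[3pt]
\log m-H_\alpha(v(t_0)),&t_-\le t_0\le t_+,\\[3pt]
-\gamma^{-1}\log\Bigl[1-(1-\xi)\dfrac{n^{1/\alpha}-n}{n^{1/\alpha}-1}\Bigr],&t_0>t_+.
\end{cases}
\]
In the second case the square-root measurement is optimal. An optimal
observable is generated by $d$ and $v(t_-)$ in the first case (by $d$ alone if
the pyramid is flat), and by $v(t_+)$ and $v(1)$ in the third.
\end{Cor}

\begin{proof}
Insert (\ref{env}) into proposition \ref{pr}. In the third case use
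$m-\bar s=n(1-\xi)$ and $n\mu(t_+)=m^\gamma(n^{1/\alpha}-n)/(n^{1/\alpha}-1)$.
\end{proof}

\begin{Rem}\rm
Subtract $\epsilon$ from both sides of (\ref{basic}), divide by $|\gamma|$ and
let $\alpha\to1$. The result is
\[
-\sum_j|z_j|^2\ln|z_j|^2\ge\ln(1+nt^2)+\frac{t\ln t^2}{1-t}
-\frac{t\ln t^2}{(1+nt)(1-t)}\,s(z).
\]
With $p=1/(1+nt^2)$ this is theorem 2 of \cite{hu} for $t>0$ and theorem 3 of
\cite{hu} for $t<0$. At $s=0$, formula (\ref{env}) says that the minimum of
$H_\alpha$ over zero-sum unit vectors is $\min\{\log2,H_\alpha(v(-1/n))\}$. This
is the result of \cite{zha,aru} for $\alpha\ge2/3$.
\end{Rem}

\begin{Rem}\rm
The substance of theorem \ref{th1} is the range $t<0$. For $t\ge0$ only
nonnegative vectors matter, and the role of two-valued vectors in such problems
is well known \cite{dsc,tv,ht,wang,gp}. In particular, the case $t=t_+$ is the
sharp hypercontractive inequality for the uniform measure, due to Lata{\l}a,
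Oleszkiewicz and Wolff (see \cite{wol}).
\end{Rem}

\subsection{The case of orders below $2/3$}
\label{low}

For $\alpha>1/2$ let
\[
F(u)=\epsilon\,(h(u)-u).
\]
This function is odd, is strictly convex on $[0,\infty)$, and vanishes at $0$
and $1$. Let $c_*>0$ be its maximum on $[-1,0]$. For $0\le c\le c_*$ the real
roots of $F(u)=c$ are
\[
-1\le u_1(c)\le u_2(c)\le0,\qquad u_3(c)\ge1,
\]
with $u_1=u_2$ only at $c=c_*$. For $c>c_*$ only the positive root remains. The
derivative $F'$ is positive at the positive root, and $F'(u_1)>0>F'(u_2)$ for
$0<c<c_*$. Put
\[
w(c)=(u_3,u_1,u_2,\dots,u_2)\in\mathbb R^m,\qquad0\le c\le c_* .
\]
Note that $w(0)=\sqrt2\,d$.

\begin{Th}\label{th2}
Let $1/2<\alpha<2/3$.

(i) The graph of $\Gamma$ is the lower boundary of the convex hull of the
points $(s(z),G(z))$, where $z$ runs over the two curves $v(t)$ and
$w(c)/\|w(c)\|$.

(ii) Suppose that
\begin{equation}\label{new}
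(m-1+2/r)^r>1+mr .
\end{equation}
Then there is an obtuse pyramid for which no observable generated by vectors
from $\{d\}\cup\{v(t)\}$ is optimal, so (\ref{env}) fails. Condition
(\ref{new}) holds for $m=3$ and all $\alpha\in(1/2,2/3)$. For any $m$ it holds
if $r\le2e^{-m}$.
\end{Th}

\begin{Th}\label{th3}
Let $0<\alpha\le1/2$. Then $\Gamma$ is affine on each interval $[k,k+1]$,
$k=0,\dots,m-1$, and
\[
\Gamma(0)=2^\gamma,\qquad\Gamma(k)=k^\gamma\quad(k=1,\dots,m).
\]
These values are attained at $d$ and at the vectors
$k^{-1/2}(1,\dots,1,0,\dots,0)$ with $k$ nonzero coordinates.
\end{Th}

By proposition \ref{pr}, theorems \ref{th1}--\ref{th3} determine $A_\alpha$ for
every pyramid and every order.

\subsection{The case of noisy pyramids}
\label{noise}

Call an order $\beta$ \textit{regular} for $m$ if (\ref{reg}) holds with
$\alpha=\beta$. Here $\beta=1$ is allowed. We have
\[
H_1(v(-1/n))=\log\Bigl(1+\frac1n\Bigr)+\frac{2\log n}{n+1}.
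\]
This exceeds $\log2$ for $2\le n\le5$, is less than $\log2$ for $n=6$, and
decreases afterwards. So the order $1$ is regular exactly for $m\ge7$, and then
all nearby orders are regular too. The order $2$ is regular for all $m\ge3$,
because $\sum_jv_j(-1/n)^4=(n^2-n+1)/(n^2+n)\ge1/2$.

\begin{Th}\label{th4}
Let $\beta\ge2/3$ be regular for $m$. Let $\phi\in C[0,1]\cap C^2(0,1]$ be such
that $u^{2-\beta}\phi''(u)$ is nonnegative and nondecreasing. If
$z\in\mathbb C^m$ is a unit vector and $s(z)=s_t$, then
\begin{equation}\label{univ}
\sum_{j=1}^m\phi(|z_j|^2)\le\sum_{j=1}^m\phi(v_j(t)^2).
\end{equation}
\end{Th}

Now let $\omega$ be a density operator invariant under permutations of the
coordinates, such as $I/m$ or $\bar\rho$, and let $0\le\nu\le1$. The noisy
pyramid $\tilde{\mathcal E}$ consists of the equiprobable states
$\tilde\rho_j=(1-\nu)\rho_j+\nu\omega$. Put
\[
p_j(t)=\langle v(t)|\tilde\rho_j|v(t)\rangle,\qquad
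J(t)=p_1\log\frac{mp_1}{p_1+np_2}+np_2\log\frac{mp_2}{p_1+np_2},
\]
where a term with $p_j=0$ is zero.

\begin{Cor}\label{cor2}
For $m\ge7$ the Shannon accessible information of $\tilde{\mathcal E}$ is
\[
\max\bigl\{\pi_1J(t_1)+\pi_2J(t_2):\ \pi_i\ge0,\ \pi_1+\pi_2=1,\
\pi_1s_{t_1}+\pi_2s_{t_2}=1\bigr\}.
\]
It is attained by the $2m$ operators obtained from
$\pi_i|v(t_i)\rangle\langle v(t_i)|$, $i=1,2$, by interchanging the first and
$k$-th coordinates, $k=1,\dots,m$.
\end{Cor}

\begin{proof}
The averaging formula in the proof of proposition \ref{pr} shows that these
operators sum to $I$. Their information is $\pi_1J(t_1)+\pi_2J(t_2)$.

For the converse it is enough to take $M_k=m\pi_k|y^k\rangle\langle y^k|$ with
unit vectors $y^k$. Since $\sum M_k=I$, they form a mixture with mean $1$. The
information equals $\sum_k\pi_k\tilde J(y^k)$, where, with $\eta(u)=u\log u$,
\[
\tilde J(y)=\sum_j\eta(q_j)-m\,\eta\Bigl(\frac1m\sum_jq_j\Bigr),\qquad
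q_j=(1-\nu)|z_j|^2+\nu\langle y|\omega|y\rangle,
\]
and $z=\sqrt m\,\bar\rho^{1/2}y$. Both $\omega$ and $\bar\rho^{1/2}$ are linear
combinations of $I$ and the all-ones matrix. Hence $\|z\|$, $s(z)$ and
$\langle y|\omega|y\rangle$ depend on the unit vector $y$ only through $s(y)$.

Replace $y$ by the vector $v(t)$ with $s_t=s(y)$. Then $z$ becomes a vector
$(a,b,\dots,b)$ with $a\ge b$ and $a+nb\ge0$, that is, a multiple of some
$v(t')$. Apply theorem \ref{th4} with $\beta=1$ to $\phi(u)=\eta(Cu+D)$, where
$C=(1-\nu)\|z\|^2$ and $D=\nu\langle y|\omega|y\rangle$. (The case $C=0$ is
trivial.) This is allowed because $u\phi''(u)$ is a positive multiple of
$u/(Cu+D)$. We obtain $\tilde J(y)\le J(t)$. So the information is at most the
value at $s=1$ of the concave envelope of $s_t\mapsto J(t)$, and two points
suffice to attain that value.
\end{proof}

For example, take the flat pyramid and $\omega=\bar\rho$, which means
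depolarization inside its span. Then $J(t)$ is proportional to $m-s_t$. For
$m\ge7$ the accessible information is therefore
\[
J(0)=\frac1m\Bigl[\eta\bigl(\nu+(1-\nu)n\bigr)+n\,\eta\bigl(\nu+(1-\nu)/n\bigr)\Bigr].
\]

\section{Proofs}
\label{proofs}

We shall use Descartes' rule for real exponents. It states that the number of
positive zeros of $\sum c_it^{a_i}$, $a_1<a_2<\dots$, counted with
multiplicity, is at most the number of sign changes of $(c_i)$.

\subsection{The case of theorem \ref{th1}}

We start with the curve $(s_t,G_t)$. The following identities hold for any
$\alpha>0$, any $n\ge1$, and all $t>-1/n$ other than $0$ and $1$. Write $h=h(t)$
and $N_t=1+nth$, and note that $th'=rh$. Differentiation gives
\[
\frac{ds_t}{dt}=\frac{2n(1+nt)(1-t)}{(1+nt^2)^2},\qquad
\frac{dG_t}{dt}=\frac{2nN_t^\gamma(h-t)}{(1+nt^2)^2}.
\]
So $dG_t/ds_t=\mu(t)$. Since $N_t(1-t)-(h-t)(1+nt)=(1-h)(1+nt^2)$, we also have
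$G_t-\mu(t)s_t=\lambda(t)$. This confirms (\ref{lm}) and gives
$\lambda'=-s_t\mu'$. Differentiating $\lambda$, we find
$\lambda'=N_t^{\gamma-1}W/(1-t)^2$, where
\begin{align}
W&=nh\,[1-h-r(1-t)]+1-h-(1-t)h'\notag\\
&=2|t|^r(\sinh ry-r\sinh y)+(n-1)h\,[1-h-r(1-t)],\label{W}
\end{align}
and $y=-\ln|t|$. It follows that
\begin{equation}\label{curv}
\operatorname{sgn}\lambda'=\operatorname{sgn}W,\qquad
\operatorname{sgn}\frac{d^2G_t}{ds_t^2}=\operatorname{sgn}\bigl((t-1)W\bigr).
\end{equation}

\begin{Lem}\label{curve}
Let $\alpha>1/2$. There is $t_*\in(t_+,1)$ such that $\epsilon G_t$, as a
function of $s_t$, is concave for $-1/n\le t\le t_*$ and convex for
$t_*\le t\le1$. The function $\epsilon\lambda$ is strictly increasing on
$[-1/n,t_*]$. For $t\in(-1/n,1)$, the number
$\epsilon[\lambda(t)+m\mu(t)-m^\gamma]$ has the sign of $t_+-t$.
\end{Lem}

\begin{proof}
For $t=-u<0$ the first term in (\ref{W}) has sign $\epsilon$. So does the
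second, which equals $(n-1)u^r[(r-1)(1+u)+u-u^r]$. For $t>0$,
\[
W=1-rt^{r-1}+(n-1)(1-r)t^r+nrt^{r+1}-nt^{2r}.
\]
In order of increasing exponents, the signs are $+,-,-,+,-$ if $r>1$ and
$-,+,+,-,+$ if $r<1$. Thus $W$ has at most three positive zeros. Two of them
are at $1$, because
\[
W=-\tfrac12(n-1)r(r-1)(1-t)^2+O(|1-t|^3).
\]
Moreover $\epsilon W>0$ near $0$ and $\epsilon W<0$ just below $1$. So $W$ has
exactly one zero $t_*$ in $(0,1)$. As $\lambda$ and $\mu$ are continuous at $0$,
(\ref{curv}) gives the statements on convexity and monotonicity.

Next, put
\[
L(t)=\lambda(t)+m\mu(t)=N_t^\gamma\,\frac{1+nh}{1+nt}.
\]
Then $L'=(1-m/s_t)\lambda'$. Hence $\epsilon L$ strictly decreases on
$(-1/n,t_*]$, and strictly increases on $[t_*,1)$ to the limit
$\epsilon m^\gamma$. At $t=t_+$ we have $N_t=m/n$ and $nh=1/(nt)=n^\gamma$, so
$L(t_+)=m^\gamma$. This forces $t_+<t_*$ and proves the last statement.
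\end{proof}

We turn to arbitrary vectors. Fix a real number $\mu$, and call a real unit
vector $x$ \textit{extremal} if it maximizes $\epsilon(G-\mu s)$ on the real
unit sphere. With $\lambda=G(x)-\mu s(x)$, homogeneity gives
\begin{equation}\label{hom}
\epsilon G(y)\le\epsilon\bigl(\lambda\|y\|^2+\mu s(y)\bigr)
\end{equation}
for all real $y$. As in lemma 1 of \cite{hu}, this extends to complex $y$.
Indeed, the right side is additive over the real and imaginary parts of $y$,
and the left side is subadditive by Minkowski's inequality or its reverse.

Equality holds in (\ref{hom}) at every nonzero multiple $x$ of an extremal
vector. Put $N=\sum|x_j|^{2\alpha}$. The conditions of first and second order
at $x$ are
\begin{gather}
N^\gamma h(x_j)-\lambda x_j=\mu S(x),\label{first}\\
\epsilon\sum_j\bigl(N^\gamma h'(x_j)-\lambda\bigr)y_j^2\le\epsilon\mu S(y)^2
\quad\text{if}\quad\sum_jh(x_j)y_j=0.\label{second}
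\end{gather}
Here $j$ and the real vector $y$ are restricted to the support of $x$. If
$\alpha>1/2$, then $G$ is differentiable and (\ref{first}) holds for all $j$.
Following \cite{zha,aru}, we take $y=e_i-e_j$ in (\ref{second}), where $e_i$ are
the coordinate vectors. This gives
\begin{equation}\label{rep}
\epsilon\bigl(N^\gamma h'(u)-\lambda\bigr)\le0
\quad\text{if the value $u\ne0$ occurs in $x$ more than once.}
\end{equation}

\begin{Lem}\label{shape}
Let $\alpha>1/2$.

(a) If $\epsilon\mu\le0$, then some $v(t)$ with $t\ge0$ is extremal.

(b) If $\epsilon\mu>0$, then $\kappa=\epsilon\mu/\lambda$ is positive. Up to a
permutation and a nonzero factor, every extremal vector is $d$, or
\[
x=(u_3,u_2,\dots,u_2)\ \text{ with }0<c\le c_*,\qquad\text{or}\qquad
x=w(c)\ \text{ with }0<c<c_* .
\]
In the last two cases $c=\kappa S(x)$.

(c) In the case $x=w(c)$, the derivative of $S(w(c))/c$ at this $c$ is
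nonnegative.
\end{Lem}

\begin{proof}
(a) For $\mu=0$ take $v(0)$. For $\epsilon\mu<0$, passing to absolute values
gives a nonnegative extremal vector $x$. By (\ref{first}) it has no zero
coordinate. The function $\epsilon(N^\gamma h(u)-\lambda u)$ is strictly convex
for $u>0$, so $x$ takes at most two values. If it takes two, this function has
positive derivative at the larger one, which by (\ref{rep}) occurs once.

(b) If $\epsilon=1$, then $\lambda\ge G(d)>0$. If $\epsilon=-1$, then
$\lambda=G(x)+|\mu|s(x)>0$. So we can rescale $x$ to make $N^\gamma=\lambda$ and
$S(x)\ge0$. Then (\ref{first}) reads $F(x_j)=c$ with $c=\kappa S(x)$.

If $c=0$, then $x$ has $k$ coordinates $1$, $k$ coordinates $-1$, and zeros
elsewhere. Thus $G(x)/\|x\|^2=(2k)^\gamma$. Since $\epsilon\gamma<0$,
extremality forces $k=1$.

If $c>0$, no coordinate vanishes. The positive root occurs because $S(x)>0$,
and it occurs only once by (\ref{rep}). The other coordinates are negative, so
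$c\le c_*$. If $c<c_*$, then $u_1$ occurs at most once, again by (\ref{rep}).

(c) Let $\Sigma(c)=S(w(c))$, $D=\operatorname{diag}(F'(x_j))$ and
$\1=(1,\dots,1)^{\top}$. The matrix $D$ is invertible and has two positive
eigenvalues. Since $u_i'(c)=1/F'(u_i)$, we have $\Sigma'=\1^\top D^{-1}\1$.
Suppose that $(\Sigma/c)'<0$. As $c=\kappa\Sigma$, this means $\kappa\Sigma'<1$.
Then
\[
\det(D-\theta\1\1^\top)=(1-\theta\Sigma')\det D\ne0\qquad(0\le\theta\le\kappa).
\]
So $D-\kappa\1\1^\top$ also has two positive eigenvalues. But (\ref{second})
says that its quadratic form is nonpositive on a hyperplane, a contradiction.
\end{proof}

The next lemma is the main step. The counterpart of its part (c) for the
function $u\ln|u|$ is the inequality between branches of the Lambert function
proved in \cite{aru}.

\begin{Lem}\label{roots}
Let $r>0$, $r\ne1$, and put $\sigma(c)=u_1+u_2+u_3$ for $0<c<c_*$.

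(a) The functions $u_2/c$ and $u_3/c$ are decreasing.

(b) If $r\ge3$, then $\sigma\le0$.

(c) If $1/3<r<3$, then $(\sigma/c)'<0$.
\end{Lem}

\begin{proof}
(a) Both $|u_2|$ and $u_3$ increase with $c$. Hence
$c/u_i=\epsilon(|u_i|^{r-1}-1)$ is increasing and of constant sign for $i=2,3$.

(b) Put $a=-u_1$ and $b=-u_2$, so that $a>b>0$. Consider
\[
E(p)=(a-b)(a+b)^p-(a+2b)a^p+(2a+b)b^p .
\]
Expansion shows that $E(1)=E(3)=0$. By Descartes' rule in the variable $e^p$
there are no other zeros, and $E(p)>0$ for large $p$. So $E(r)\ge0$. Since
$F(a)=F(b)=-c$, we have
\[
E(r)=E(r)-E(1)=(a-b)\bigl(F(a+b)-c\bigr).
\]
Thus $F(a+b)\ge c$, that is, $a+b\ge u_3$.

(c) First let $1<r<3$. We show that
\begin{equation}\label{pois}
\sigma(c)=\frac2\pi\int_0^\infty\frac{c}{c^2+y^2}\,\chi(y)\,dy
\end{equation}
with a function $\chi>0$ that does not depend on $c$. Dividing by $c$ and
differentiating then gives the claim.

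Consider the entire function $f(\zeta)=e^{r\zeta}-e^\zeta$ and the curve
\[
\zeta(\theta)=\frac1{r-1}\ln\frac{\cos\theta}{\cos r\theta}+i\theta,\qquad
\frac\pi2<\theta<\frac{3\pi}{2r}.
\]
On this interval both cosines are negative and $0<(r-1)\theta<\pi$. The real
part of $\zeta(\theta)$ tends to $-\infty$ at the left end and to $+\infty$ at
the right end. On the curve $\operatorname{Re}f=0$, and
\[
f(\zeta(\theta))=-iy(\theta),\qquad
y(\theta)=e^{\operatorname{Re}\zeta(\theta)}\,\frac{\sin(r-1)\theta}{|\cos r\theta|}>0 .
\]
Also $f'=e^\zeta(re^{(r-1)\zeta}-1)\ne0$ there, because $e^{(r-1)\zeta}$ is not
real. Therefore $y(\theta)$ is strictly monotone, and it runs from $0$ to
$\infty$. Write $X(y)=e^{\zeta(\theta)}$ and $\chi(y)=-\operatorname{Re}X(y)$.
Then $\chi>0$, since $\cos\theta<0$.

For large $R$, take an arc of the curve that joins the lines
$\operatorname{Re}\zeta=\pm R$ and otherwise lies between them. This arc, its
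complex conjugate and two vertical segments form a Jordan contour. We orient it
counterclockwise. The function $f^2-c^2$ is negative on both arcs. As
$R\to\infty$, it is $-c^2+o(1)$ on the left segment and $e^{2r\zeta}(1+o(1))$ on
the right segment, whose length tends to $3\pi/r$. So its argument increases by
$6\pi$ along the contour, and it has exactly three zeros inside. These must be
$\ln u_3$, where $f=c$, and $\ln|u_1|$, $\ln|u_2|$, where $f=-c$.

The function $2ce^\zeta f'/(f^2-c^2)$ has residue $\pm e^\zeta$ at a simple root
of $f=\pm c$. Its residues inside the contour thus sum to $\sigma(c)$. Its
integrals over the vertical segments are $O(e^{-2R})$ and $O(e^{-(r-1)R})$. On
the lower arc $f=iy$, $e^\zeta=\overline{X(y)}$, and $y$ increases. On the upper
arc $f=-iy$, $e^\zeta=X(y)$, and $y$ decreases. Letting $R\to\infty$, we get
\[
2\pi i\,\sigma(c)=-i\int_0^\infty
\frac{2c\,\bigl(X(y)+\overline{X(y)}\bigr)}{c^2+y^2}\,dy,
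\]
which is (\ref{pois}).

Now let $1/3<r<1$, so that the equation is $u-h(u)=c$. The substitution
$\tilde u=h(u)=u-c$ turns it into $h^{-1}(\tilde u)-\tilde u=c$. This is our
equation with the exponent $1/r\in(1,3)$. Indicating the exponent by a
subscript, we have $\sigma_r(c)/c=\sigma_{1/r}(c)/c+3$, and the claim follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{th1}]
Let $\alpha>2/3$, that is, $r>1/3$. We have $S(w(c))=\sigma+(m-3)u_2$. If
$r\ge3$, this is nonpositive by lemma \ref{roots}(b), so $c=\kappa S(w(c))$ is
impossible. If $r<3$, then $S(w(c))/c$ has negative derivative by lemma
\ref{roots}(a),(c), contrary to lemma \ref{shape}(c). Hence the case $x=w(c)$ of
lemma \ref{shape} does not occur. A vector $(u_3,u_2,\dots,u_2)$ with positive
sum is a multiple of some $v(t)$. Thus, for every real $\mu$, the maximum of
$\epsilon(G-\mu s)$ over the complex unit sphere is attained on the compact set
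$\{d\}\cup\{v(t):-1/n\le t\le1\}$. By continuity in $\alpha$ this is also true
for $\alpha=2/3$.

It remains to check (\ref{basic}) on this set. Let $t_-\le t\le t_+$ and
$t>-1/n$. By lemma \ref{curve}, the tangent $\epsilon(\lambda(t)+\mu(t)s)$ lies
above the concave part of the curve and above its endpoint
$(m,\epsilon m^\gamma)$. It therefore lies above the convex part too. For $z=d$
we use $\epsilon\lambda(t)\ge\epsilon\lambda(t_-)\ge\epsilon2^\gamma$. The same
lemma shows that (\ref{basic}) fails at $v(1)$ if $t>t_+$, and at $d$ if
$t<t_-$.

The stated equalities follow from tangency, from $L(t_+)=m^\gamma$, and from the
definition of $t_-$. Mixtures of the vectors of equality give (\ref{env}). If
$t_-=-1/n$, the value $\Gamma(0)$ is obtained by applying (\ref{basic}) to
zero-sum vectors and letting $t\to-1/n$.

Finally, $\epsilon\mu(t)\le0$ for $t\ge0$. In that case only lemmas \ref{curve}
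and \ref{shape}(a) are needed, and they hold for all $\alpha>1/2$.
\end{proof}

\subsection{The case of theorem \ref{th2}}

Here $\epsilon=-1$ and $0<r<1/3$.

(i) By lemma \ref{shape}, for every $\mu$ the minimum of $G-\mu s$ over the
sphere is attained on one of the two curves. These minima determine the lower
boundary of the convex hull.

(ii) At $c=c_*$ we have $u_2=-b$, where $rb^{r-1}=1$, and so $c_*=b(1-r)/r$.
Write $u_3=\tau b$. The equation $F(u_3)=c_*$ becomes $\tau^r+1-r(\tau+1)=0$.
Its left side is concave in $\tau$ and positive at $0$. By (\ref{new}) it is
positive at $n+2/r$. Hence $\tau>n+2/r$, and we can choose $\kappa$ with
\begin{equation}\label{kap}
\frac2{1-r}<\frac1\kappa<\frac{r(\tau-n)}{1-r}=\frac{u_3(c_*)+nu_2(c_*)}{c_*}.
\end{equation}
Let $1/\lambda$ be the maximum of $(1-\kappa s(x))/G(x)$ over real unit vectors.
It is positive, as $x=d$ shows. Put $\mu=-\kappa\lambda$. Then (\ref{hom}) holds
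and equality is attained, so lemma \ref{shape}(b) applies with this $\kappa$.

The vector $d$ is not extremal. Otherwise $\lambda=2^\gamma$, while for
$y=(1+\delta,-1+\delta,0,\dots,0)$
\[
G(y)=2^{\gamma+1}\bigl(1+r\delta^2+O(\delta^4)\bigr),\qquad
\|y\|^2-\kappa s(y)=2\bigl(1+(1-2\kappa)\delta^2\bigr).
\]
Then (\ref{hom}) would give $r\ge1-2\kappa$, contrary to (\ref{kap}).

The case $x=(u_3,u_2,\dots,u_2)$ is also impossible. It requires
$1/\kappa=(u_3+nu_2)/c$, and by lemma \ref{roots}(a) this is at least the right
side of (\ref{kap}).

So every extremal vector $x$ has three distinct nonzero values and $s(x)>0$.
Comparison with $v(0)$ gives $G(x)+|\mu|s(x)\le1+|\mu|$. Since $G(x)>1$, we get
$s(x)<1$. For the obtuse pyramid with $\bar s=s(x)$ we have
$\Gamma(\bar s)=\lambda+\mu\bar s$. But (\ref{hom}) is strict at $d$ and at every
$v(t)$, so no mixture of these vectors attains $\Gamma(\bar s)$.

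It remains to verify (\ref{new}) in the two stated cases. If $r\le2e^{-m}$, then
$(2/r)^r\ge e^{mr}>1+mr$. For $m=3$ consider
$\varphi(r)=r\ln(2+2/r)-\ln(1+3r)$, extended continuously to $[0,\infty)$. It
vanishes at $0$, $1/3$ and $1$. Its second derivative has the sign of
$9r^3+9r^2+3r-1$, which has one positive zero. By Rolle's theorem $\varphi$ has
no further zeros. Being positive for small $r>0$, it is positive on $(0,1/3)$.
\qed

\subsection{The case of theorem \ref{th3}}

Since $\gamma\ge1$, the broken line in the theorem is convex. Its vertices are
attained at the stated vectors. It is therefore enough to prove
$G(x)\ge\ell(s(x))$ for real unit vectors $x$ and for each affine function
$\ell$ that extends one of its segments. By continuity we may assume
$\alpha<1/2$, that is, $-1<r<0$.

For the first segment the claim is
\[
G(x)\ge2^\gamma\|x\|^2-(2^\gamma-1)s(x).
\]
Replace the positive coordinates of $x$ by their sum, and do the same with the
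negative ones. This preserves $s$, does not decrease $\|x\|$, and does not
increase $G$, because $2\alpha<1$. We are left with vectors proportional to
$(1,t)$, $-1\le t\le0$. For $n=1$ and $-1<t<0$, formula (\ref{W}) gives $W>0$.
By (\ref{curv}), $G_t$ is concave in $s_t$. It thus lies above the chord from
$(0,2^\gamma)$ to $(1,1)$, as required.

Every other segment has a slope $\mu>0$, so there is a nonnegative extremal
vector $x$ for this $\mu$. The function $N^\gamma u^r-\lambda u$ is strictly
convex for $u>0$. By (\ref{first}), $x$ takes at most two positive values. If it
takes two, this function has negative derivative at the smaller one, which by
(\ref{rep}) occurs once. Then $x$ is, up to a permutation, proportional to
$(1,t,\dots,t,0,\dots,0)$ with $k\ge1$ coordinates equal to $t>1$.

Use (\ref{W}) with $n=k$ and $t>1$. The first term is negative, and the second
is nonpositive by convexity of $t^r$. By (\ref{curv}), $G-\mu s$ is a strictly
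concave function of $s$ along the arc $1<t<\infty$, so it has no minimum there.
Hence $x$ is constant on its support, and $(s(x),G(x))$ is a vertex of the
broken line. Every vertex lies on or above $\ell$, which proves the claim.
\qed

\subsection{The case of theorem \ref{th4}}

We use a single-crossing argument in the spirit of \cite{kn}; related
comparisons of entropies appear in \cite{ht}. Write $v(t)=(a,b,\dots,b)$,
$P_j=|z_j|^2$ and $Q_j=v_j(t)^2$. Split $z$ into its components along $\1$ and
orthogonal to $\1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{top}
|z_j|\le\frac{\sqrt{s_t}}m+\sqrt{\frac nm\Bigl(1-\frac{s_t}m\Bigr)}=a .
\end{equation}
Put $K(u)=\sum_j(Q_j-u)_+-\sum_j(P_j-u)_+$. Any convex
$\phi\in C[0,1]\cap C^2(0,1]$ satisfies
\[
\phi(p)=(1-p)\phi(0)+p\phi(1)+\int_0^1\phi''(u)\bigl[(p-u)_+-p(1-u)\bigr]du .
\]
Since $\sum P_j=\sum Q_j$, it follows that
\begin{equation}\label{ker}
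\sum_j\phi(Q_j)-\sum_j\phi(P_j)=\int_0^1\phi''(u)K(u)\,du .
\end{equation}

On $[0,b^2]$ we have $\sum(Q_j-u)_+=1-mu$, so $K\le0$ there. On $[b^2,a^2]$ the
function $K(u)=a^2-u-\sum(P_j-u)_+$ is concave. On $[a^2,1]$ it vanishes, by
(\ref{top}). Hence there is $u_0$ such that $K\le0$ on $[0,u_0]$ and $K\ge0$ on
$[u_0,1]$.

Next we claim that
\begin{equation}\label{base}
\int_0^1u^{\beta'-2}K(u)\,du\ge0
\end{equation}
for some $\beta'\in(0,\beta]$. If $t\ge0$, then
$\sum\sqrt{P_j}\ge\sqrt{s_t}=\sum\sqrt{Q_j}$. By (\ref{ker}) for the function
$-\sqrt u$, we can take $\beta'=1/2$.

If $t<0$, regularity and (\ref{env}) give $H_\beta(z)\ge H_\beta(v(t))$. For
$\beta=1$ this is obtained as a limit over nearby regular orders. Apply
(\ref{ker}) to the function $u^\beta/(\beta(\beta-1))$, or to $u\ln u$ if
$\beta=1$. This gives (\ref{base}) with $\beta'=\beta$.

Now let $\phi$ be as in the theorem. The function
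$\varrho(u)=u^{2-\beta'}\phi''(u)$ is nonnegative and nondecreasing. If $u_0=0$,
the integral in (\ref{ker}) is clearly nonnegative. Otherwise
\[
\int_0^1\phi''(u)K(u)\,du\ge\varrho(u_0)\int_0^1u^{\beta'-2}K(u)\,du\ge0 .
\]
In both cases (\ref{univ}) follows. \qed

\end{document}
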